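# Inductive Inference of Sliding Modes from Random Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many failed oracle queries are needed to learn a sliding hyperplane of an unknown smooth variable structure system, when the measured states are independent Gaussian vectors and only the active vector field is observed. In each fixed dimension $n\ge3$, the minimax expected number of failures in $T$ experiments has order $T^{(n-2)/(2n-2)}$. Finding a hyperplane whose failure probability is at most $\delta$ costs order $\delta^{-(n-2)/n}$ failures. This cost jumps to at least order $1/\delta$ if the number of experiments is held below a small constant multiple of $\delta^{-(2n-2)/n}$.

## 1 Introduction

Consider the variable structure system [15]

$$\dot x=\begin{cases}f^-(x)&\text{if } s'x>0\\ 0&\text{if } s'x=0\\ f^+(x)&\text{if } s'x<0,\end{cases}\qquad(1)$$

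with state $x\in\mathbb R^n$. The controller chooses the vector $s\ne0$. The pair of fields $(f^+,f^-)$, called the **plant**, is unknown. Lemmon [13] proposed learning $s$ by testing the inequality

$$(s'x)(s'\dot x)<0\qquad(2)$$

at measured states. A test which violates (2) is a **failure**. Let $A_1$ be the set of $s\neq0$ for which (2) holds whenever $s'x\ne0$. Its members will be called sliding modes. A plant is **admissible** if its fields are $C^\infty$ and $A_1$ is nonempty.

Theorem 3 of [13] asserts that an ellipsoid method fails at most $2(n-1)\ln\epsilon^{-1}$ times, where $\epsilon$ is the volume of the smallest ellipsoidal cone containing $A_1$. That paper also reports very few failures in simulations with randomly varied initial conditions. The present paper asks what can be guaranteed in such a benign setting, where each measured state is an independent random draw.

The difficulty is that the hypothesis decides which field is measured. If $s'x>0$, the experiment reveals $f^-(x)$. It does not test a rival hypothesis $z$ with $z'x<0$, which would have applied $f^+$. To test its rivals, the learner must use hypotheses which may themselves fail.

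The following results hold for each fixed $n\ge3$, in the worst case over admissible plants. The states may be Gaussian or follow any distribution which is regular in the sense of definition 1. Constants depend on $n$ and on that distribution.

- The least possible expected number of failures in $T$ experiments is $\Theta(T^{(n-2)/(2n-2)})$.
- To output, with probability $2/3$, a hypothesis whose failure probability is at most $\delta$, it is necessary and sufficient to incur $\Theta(\delta^{-(n-2)/n})$ failures. The lower bound holds even if the learner chooses the states.
- That failure count is attained within $O(\delta^{-(2n-2)/n})$ random experiments. A learner allowed only a sufficiently small constant multiple of $\delta^{-(2n-2)/n}$ random experiments needs $\Omega(1/\delta)$ failures.

In particular, no algorithm attains the logarithmic bound of [13] for general smooth plants under these experiments.

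Standard learning theory [6] gives $O(\delta^{-1}\ln\delta^{-1})$ failures for this problem, and $O(\sqrt{T\ln T})$ by exploring first and then committing. The upper bounds here improve both exponents. Ellipsoid methods driven by random samples do need few updates when the constraints are convex [11], but the constraints imposed by (1) and (2) are not convex.

The closest forms of feedback appear in apple tasting [10] and in strategic classification with the classifier deployed before the example is seen [14]. Those works treat arbitrary example sequences, and their hard cases give rates near $\sqrt T$. Lower bounds for inferring program invariants appear in [8], and the sample complexity of Lyapunov-based control from expert records is studied in [12].

The proofs borrow three ideas. The exponent comes from the economic cap coverings of Bárány and Larman [5]. Logarithmic factors are removed by an exponential decay argument in the spirit of Chazelle and Friedman [7]. The lower bound hides one good candidate among many that must be eliminated separately, as in [1] and [14].

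Section 2 gives the model and the algorithm, and section 3 develops the tools for its analysis. Section 4 proves the upper bounds. Section 5 constructs the plants which prove the lower bounds. Section 6 summarizes the results and their limits.

## 2 Sliding Mode Identification Algorithm

Throughout, $n\ge3$ and $\alpha=(n-2)/n$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$. All cones have their apex at the origin, so the $\mu$-measure of a cone is its normalized solid angle.

**Definition 1** *A distribution $P$ on $\mathbb R^n$ is* **regular** *if*

*(a) there is a constant $\Lambda\ge1$ with $P(E)\le\Lambda\mu(E)$ for every Borel cone $E$, and*

*(b) on the unit ball, $P$ has a density bounded above and below by positive constants.*

Every nondegenerate Gaussian is regular. The upper bounds use only (a). The letters $c$ and $C$ denote positive constants which depend only on $n$ and $P$ and may change from line to line. In sections 3 and 4 they depend on $P$ only through $\Lambda$.

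The protocol has the same four parts as in [13].

- **Hypothesis:** Before each experiment the learner chooses $s\ne0$, using all earlier data and private randomness.
- **Experiment:** A state $x$ is drawn from $P$, independently of the past. The learner receives $x$ and the exact velocity $\dot x$ given by (1).
- **Oracle Query:** Inequality (2) is tested. The probability that it fails is denoted by $r(s)$.
- **Update:** The learner stores the data. It may change its hypothesis whether or not the query failed.

**Definition 2** *A* **$(\delta,L,T)$-learner** *is a learner which, on every admissible plant and with probability at least $2/3$, stops after at most $T$ experiments and at most $L$ failures and outputs $\hat s$ with $r(\hat s)\le\delta$. The value $T=\infty$ is allowed.*

It is convenient to fold the two sides of the switching surface together. The **record** of an experiment is $\omega=(w,\sigma)$, where $\sigma=\operatorname{sgn}(s'x)$ and $w=\sigma x$. The learner also knows $v(\omega)=\sigma\dot x$. The function $v$ does not depend on $s$, since

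$$v(w,1)=f^-(w),\qquad v(w,-1)=-f^+(-w).$$

Define a measure $\nu$ on $\mathbb R^n\times\{\pm1\}$ by $\nu(E\times\{\sigma\})=P(\sigma E)$. A set $E\subset\mathbb R^n$ will be identified with $E\times\{\pm1\}$, so $\nu(E)\le2\Lambda\mu(E)$ for cones. Put

$$h_z=\{w:z'w>0\},\qquad F_z=\{\omega:z'w>0,\ z'v(\omega)\ge0\}.$$

Then $\nu(h_s)=1$, and the record of an experiment with $s$ is distributed as $\nu$ restricted to $h_s$. Moreover, $r(z)=\nu(F_z)$.

A record in $F_z$ **refutes** $z$. A nonzero vector which has not been refuted is **consistent**. The learner can tell which vectors are consistent, and members of $A_1$ always are.

The algorithm runs in phases $k=1,2,\dots$. In phase $k$, to **select** $s$ means to choose it while it is consistent and then use it for the next $2^k$ experiments.

1. **Initialize:** Set $K=K_k=\mathbb R^n$, and let the lists $S_0,\dots,S_{k-1}$ be empty.
2. **Cover:** For $j=k-1,\dots,0$, do the following. While some consistent $s$ satisfies $\mu(K\cap h_s)>2^{j-k}$, select such an $s$, add it to $S_j$, and remove the set $K\cap h_s$ from $K$. Call the removed set the **piece** of $s$. When no such $s$ remains, set $K_j=K$.
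3. **Replay:** For each $j$, perform $(j+1)^42^k|S_j|$ experiments. In each, use an independent, uniformly chosen member of $S_j$, whether or not it is still consistent.
4. **Exploit:** Make $\lceil2^{\alpha k}\rceil$ further selections, each of an arbitrary consistent vector.
5. **Loop:** Begin phase $k+1$.

The algorithm uses no knowledge of $P$ or of the horizon. Its computational cost is not considered here.

## 3 Algorithm Components

The cone $K$ is the region which no hypothesis selected in the current phase has yet observed. The first lemma controls the small sets which halfspaces cut from it. A cap of a convex body is its intersection with a closed halfspace. The following published result will be used.

> **Cap covering.** Let $B\subset\mathbb R^d$ be a convex body of volume 1, and let $0<u<u_0=(2d)^{-2d}$. There are at most $C_du^{-(d-1)/(d+1)}$ caps of $B$, each of volume at most $C_du$, such that every cap of volume at most $u$ lies in one of them.

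This is the economic cap covering theorem [2], [5], in the form of [4, theorem 4]. The number of caps comes from the bound $C_du^{2/(d+1)}$ on the volume of the union of all caps of volume at most $u$; see [3], [5].

A **sector** is the cone over one of the $2n$ facets of $[-1,1]^n$.

**Lemma 1** *Let $\Gamma$ be a sector, $K$ a closed convex cone, and $0<t\le1$. There are at most $Ct^{-\alpha}$ cones, each of $\mu$-measure at most $Ct$, such that every set $\Gamma\cap K\cap h_s$ of $\mu$-measure at most $t$ lies in one of them.*

**Proof:** The measure of a cone inside $\Gamma$ is comparable to the volume of its intersection with the facet, which has dimension $d=n-1$. Let $B$ be the intersection of $K$ with the facet, and let $V\le2^d$ be its volume. Apart from their bounding hyperplanes, the sets in question correspond to caps of $B$ of volume at most $t_1=Ct$.

If $V\le t_1/u_0$, the single cone $\Gamma\cap K$ suffices. Otherwise rescale $B$ to volume 1, apply the cap covering with $u=t_1/V$, and take the cones over the resulting caps. Since $(d-1)/(d+1)=\alpha$, both bounds follow. **QED**

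Each $F_z$ is the preimage of an intersection of two halfspaces under $\omega\mapsto(w,v(\omega))$. The family $\{F_z\}$ therefore has VC dimension at most some $D$ depending only on $n$. Two standard facts hold for a family of VC dimension at most $D$ under any probability measure.

> **Sampling** [6]. If $\ell\ge\max(D,8/\eta)$, the probability that $\ell$ independent points miss some member of measure at least $\eta$ is at most $2(2e\ell/D)^D2^{-\eta\ell/2}$.
>
> **Packing** [9]. For $0<\eta\le1$, a subfamily whose pairwise symmetric differences have measure at least $\eta$ has at most $e(D+1)(2e/\eta)^D$ members.

**Lemma 2** *There are $c_1,C_1>0$, depending only on $n$, with the following property. Let $\nu(A)>0$. Suppose each of $m$ independent experiments yields, with probability $p$, a marked record whose conditional law is $\nu(\cdot\mid A)$. Then, with probability at least $1-C_1e^{-c_1mp}$, these experiments refute every $z$ with $\nu(A\setminus F_z)\le\nu(A)/2$.*

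**Proof:** Condition on the number $\ell$ of marked records. The sampling bound with $\eta=1/2$ shows that some such $z$ escapes with probability at most $C_1e^{-\ell/8}$. Enlarging $C_1$ makes this valid for every $\ell\ge0$. Since $\ell$ is binomial,

$$\mathbb E e^{-\ell/8}\le\exp\big(-mp(1-e^{-1/8})\big).$$

**QED**

In phase $k$, the sets $K_0\subset\dots\subset K_k$ are closed convex cones. The pieces of the members of $S_j$ partition $K_{j+1}\setminus K_j$. Every $z$ which is consistent when $K_j$ is defined, or at any later time, satisfies

$$\mu(K_j\cap h_z)\le2^{j-k}.\qquad(3)$$

**Lemma 3** *In phase $k$, $|S_j|\le C2^{\alpha(k-j)}$. The phase contains between $2^{(1+\alpha)k}$ and $C2^{(1+\alpha)k}$ experiments.*

**Proof:** Put $t=2^{j+1-k}$. The piece of $s\in S_j$ lies in $K_{j+1}\cap h_s$, which has $\mu$-measure at most $t$ by (3). Applying lemma 1 in each sector places all these pieces in one set of measure at most $Ct^{1-\alpha}$. They are disjoint and each has measure greater than $t/2$, so $|S_j|\le Ct^{-\alpha}$.

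The upper bound on the length of the phase follows because $\sum_j(j+1)^42^{-\alpha j}$ converges. Step 4 gives the lower bound. **QED**

## 4 Convergence and Complexity

Refuting every hypothesis whose failure probability is well above $2^{-k}$ by a union bound would cost a logarithmic factor. The next lemma avoids that cost. It groups such hypotheses into clusters, shows that few clusters survive the replay, and shows that a surviving cluster is seldom selected again.

**Lemma 4** *There is a constant $\kappa$, depending only on $n$ and $\Lambda$, such that for every admissible plant and every $k$,*

$$\mathbb E\sum_s\big(2^kr(s)\big)^2\le C2^{\alpha k},$$

*where the sum runs over all selections made after the replay of phase $k$ for which $r(s)>\kappa2^{-k}$.*

**Proof:** Put $\theta=2^{-k}$ and $\eta_j=\theta/(j+1)^2$. Choose $\kappa\ge24n\Lambda$ so large that $C_1e^{-c_1\kappa/(4n)}\le1/2$.

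Condition on everything before the replay of phase $k$. This fixes the cones $K_j$, the lists $S_j$, and the set $U$ of consistent vectors with $r(z)>\kappa\theta$. Every selection in the sum belongs to $U$.

*Witnesses.* For $z\in U$, choose a sector $\Gamma$ such that

$$\rho:=\nu(F_z\cap\Gamma)\ge r(z)/(2n)\ge12\Lambda\theta.$$

Let $\rho_j=\nu(F_z\cap\Gamma\cap K_j)$. By (3), $\rho_0\le2\Lambda\theta\le\rho/2$, whereas $\rho_k=\rho$. Hence there is $j\in\{0,\dots,k-1\}$ with

$$\rho_j\le\frac{j+1}{j+2}\,\rho,\qquad \rho_{j+1}>\frac{j+2}{j+3}\,\rho.$$

Call the least such $j$ the level of $z$, and put $W_z=F_z\cap\Gamma\cap K_{j+1}$. Then

$$\nu(W_z)\ge\frac{r(z)}{4n},\qquad \nu(W_z\setminus K_j)\ge\frac{\rho}{(j+2)(j+3)}\ge2\eta_j.\qquad(4)$$

Since $W_z\subset K_{j+1}\cap h_z$, inequalities (3) and (4) also give

$$r(z)\le C2^j\theta.\qquad(5)$$

*Clusters.* Fix $\Gamma$ and $j$. Lemma 1, applied to $K_{j+1}$ with $t=2^{j+1}\theta$, places each corresponding $W_z$ in one of at most $C\theta^{-\alpha}$ cones $Q$ with $\nu(Q)\le C2^j\theta$.

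For each $Q$, apply the packing bound under $\nu(\cdot\mid Q)$. It partitions the vectors assigned to $Q$ into at most $C(2^j(j+1)^2)^D$ clusters, within each of which

$$\nu(W_z\,\triangle\,W_{\tilde z})\le\eta_j.\qquad(6)$$

In all, there are at most $C^{j+1}\theta^{-\alpha}$ clusters of level $j$.

*Few clusters survive the replay.* Fix a cluster of level $j$ and a member $z_0$. Let $A=W_{z_0}\setminus K_j$. By (4) and (6), every member $z$ has $\nu(A\setminus F_z)\le\nu(A)/2$.

During the replay of $S_j$, mark a record if it lies both in $A$ and in the piece of the hypothesis in use. The pieces partition $K_{j+1}\setminus K_j$, which contains $A$. A record is therefore marked with probability $p=\nu(A)/|S_j|$, and a marked record has law $\nu(\cdot\mid A)$. There are $m=(j+1)^4|S_j|/\theta$ experiments, so $mp\ge2(j+1)^2$. By lemma 2, the cluster retains a consistent member with probability at most $C_1e^{-2c_1(j+1)^2}$.

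*A surviving cluster is seldom selected.* Suppose a member $s$ is selected later. It is then used for at least $1/\theta$ experiments. Apply lemma 2 to these experiments, marking the records in $A=W_s\subset h_s$. By (4) and (6), every member $z$ again has $\nu(A\setminus F_z)\le\nu(A)/2$, and now $mp\ge\kappa/(4n)$.

Thus, with conditional probability at least $1/2$, the whole cluster is refuted before the next selection. A surviving cluster is therefore selected at most twice in expectation.

Combining these estimates with (5) bounds the conditional expectation of the sum by

$$\sum_{j\ge0}C^{j+1}\theta^{-\alpha}\cdot C_1e^{-2c_1(j+1)^2}\cdot2\cdot C4^j\le C\theta^{-\alpha}.$$

**QED**

**Theorem 1** *Let $n\ge3$ and let $P$ satisfy definition 1(a). For every admissible plant and every $T\ge1$, the expected number of failures of the algorithm in its first $T$ experiments is at most $CT^{(n-2)/(2n-2)}$.*

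**Proof:** Consider a phase $k\ge2$. For each of its selections, put $\beta(s)=2^kr(s)$. By lemma 3 there are at most $C2^{\alpha k}$ selections. Those with $r(s)\le\kappa2^{-(k-1)}$ have $\beta(s)\le2\kappa$, and lemma 4 for phase $k-1$ accounts for the rest. Hence

$$\mathbb E\sum_s\beta(s)^2\le C2^{\alpha k}.\qquad(7)$$

Give a selection in $S_j$ the weight $m(s)=1+(j+1)^4$, and give a selection in step 4 the weight 1. Lemma 3 gives $\sum_sm(s)^2\le C2^{\alpha k}$. The expected number of failures in the phase, including the replay, is

$$\mathbb E\sum_sm(s)\beta(s)\le\mathbb E\sum_s\big(m(s)^2+\beta(s)^2\big)\le C2^{\alpha k}.$$

Phase 1 has bounded length. The first $k$ phases together therefore have at most $C2^{\alpha k}$ expected failures.

Take the least $k\ge1$ with $2^{(1+\alpha)k}\ge T$. By lemma 3, these phases contain the first $T$ experiments. The result follows because $\alpha/(1+\alpha)=(n-2)/(2n-2)$. **QED**

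**Corollary 1** *Under the assumptions of theorem 1, with $\Lambda$ known, there is a $(\delta,\,C\delta^{-(n-2)/n},\,C\delta^{-(2n-2)/n})$-learner for every $0<\delta<1$.*

**Proof:** Stop after a phase $k\ge2$, and output a uniformly chosen selection from its step 4. By (7) and the Cauchy–Schwarz inequality, $\mathbb E\,r(\hat s)\le C2^{-k}$. Choose $2^k$ of order $1/\delta$ so that this is at most $\delta/6$.

By Markov's inequality, $r(\hat s)\le\delta$ with probability at least $5/6$. Likewise, with probability at least $5/6$ there are at most $C\delta^{-\alpha}$ failures. Lemma 3 bounds the number of experiments. **QED**

Two direct consequences of the sampling bound are useful for comparison.

First, a learner can fix any $s$ and use $s$ or $-s$ at random. Its records are then independent with law $\nu/2$. After $C\delta^{-1}\ln(2/\delta)$ experiments, with probability at least $2/3$, every consistent vector has $r(z)\le\delta$. This learner is fast, but all of its queries may fail.

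Second, suppose that both $f^+(x)$ and $f^-(x)$ were measured, as is effectively the case when $f^+-f^-$ is known. Every experiment would then test every hypothesis. A hypothesis passing the first $t\ge2$ tests would have expected failure probability at most $C(\ln t)/t$, giving $O(\ln^2T)$ expected failures in all. The power law proved next is therefore due to the unobserved field.

## 5 Example: Plants with a Hidden Sliding Mode

The example has many candidate surfaces. Each has a private region where it is the only candidate to apply $f^-$. All candidates but one fail in their private regions, and the rest of the field makes hypotheses far from the candidates fail as well.

Let $P$ be regular. Write $x=(y,\xi)\in\mathbb R^{n-1}\times\mathbb R$, with $\hat y=y/|y|$ and $e_n=(0,1)$. Let $a>0$ be sufficiently small in terms of $n$ and $P$, and put $\lambda=a^n$. Choose a maximal $a$-separated set $u_1,\dots,u_N$ on the unit sphere of $\mathbb R^{n-1}$. Then $ca^{-(n-2)}\le N\le Ca^{-(n-2)}$.

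The candidates are $z_j=(u_j/2,1)$. Their private regions are the open sets

$$R_j=\Big\{x:\ \tfrac14<|y|<\tfrac12,\quad|\hat y-u_j|<\tfrac a4,\quad\tfrac{a^2}{128}<z_j'x<\tfrac{a^2}{64}\Big\}.$$

They lie in the unit ball, have disjoint projections onto the $y$ coordinates, and satisfy $ca^n\le P(R_j)\le Ca^n$. Let $R$ be their union. For $x\in R_j$ and $i\ne j$,

$$(z_j-z_i)'x=\frac{|y|}4\big(|\hat y-u_i|^2-|\hat y-u_j|^2\big)\ge\frac{a^2}{32},\quad\text{so}\quad z_i'x<-\frac{a^2}{64}.\qquad(8)$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ which vanishes on $[-2,2]$ and equals 1 outside $(-3,3)$. Within the shell $1/4\le|y|\le1/2$, define three compact zones and associate a field with each.

| Zone | Range of $\xi/\lvert y\rvert$ | Field |
|---|---|---|
| $Z_1$ | $[-0.9,-0.8]$ | $v_1=x$ |
| $Z_2$ | $[-0.5,0.5]$ | $v_2=-x+\lambda e_n\prod_j\phi(z_j'x/\lambda)$ |
| $Z_3$ | $[1.2,1.5]$ | $v_3=(\hat y,\,-\tfrac12-\lambda)$ |

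Choose smooth cutoffs $\chi_i$ with values in $[0,1]$ and equal to 1 on $Z_i$. Take their supports to be disjoint compact subsets of $\{y\ne0,\ |x|<1\}$, with $\chi_1$ supported in $\{\xi<-\frac34|y|\}$. Put

$$g(x)=-x+\sum_{i=1}^3\chi_i(x)\big(v_i(x)+x\big).$$

Let $\psi_j$ be smooth functions with values in $[0,1]$ and compact support in $R_j$. They will be specified in lemma 7. For $1\le J\le N$, define the plant $\Pi_J$ by

$$f^+(x)=-x,\qquad f^-(x)=g(x)+\sum_{j\ne J}\psi_j(x)\big(x-g(x)\big).\qquad(9)$$

Both fields are smooth and equal $-x$ outside the unit ball. In particular, they are onto and trajectories are bounded. By LaSalle's principle, the hyperplane of any member of $A_1$ attracts every trajectory.

**Lemma 5** *For the plant $\Pi_J$, the set $A_1$ contains every $z=(q,1)$ with $|q-u_J/2|\le\lambda/2$.*

**Proof:** The field $f^+=-x$ satisfies (2). Suppose that $z'x>0$. By (8), $x$ lies in no $R_j$ with $j\ne J$, so $f^-(x)=g(x)$. Since $|q|\le3/4$, also $\chi_1(x)=0$. Thus $g(x)$ is a convex combination of $-x$ and at most one of $v_2,v_3$. It suffices to check these fields on the supports of their cutoffs.

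For $v_3$, we have $z'v_3\le|q|-\frac12-\lambda<0$. For $v_2$, either $v_2=-x$ or $|z_J'x|>2\lambda$. In the latter case $|x|<1$ gives $z'x>\lambda$, and so $z'v_2\le\lambda-z'x<0$. **QED**

The analysis uses a **reference plant** $\Pi_0$. It has $f^+=-x$, with $f^-=x$ on $R$ and $f^-=g$ elsewhere. This plant is not admissible and serves only for comparison. Write $r_J$ for the failure probability under $\Pi_J$, including $J=0$.

An experiment is a **probe** of $j$ if $x\in R_j$ and $s'x>0$. Only probes can distinguish the plants, and on $\Pi_0$ every probe is a failure. Let $\pi(s)=P(x\in R,\ s'x>0)$ be the probability of a probe.

**Lemma 6** *There are constants $c_2,C>0$, independent of $a$, such that every $s\ne0$ satisfies*

$$r_0(s)\ge c_2a^n,\qquad(10)$$

$$\pi(s)\le Ca^n+Ca^2r_0(s).\qquad(11)$$

**Proof:** Write $s=(q,b)$. Suppose first that $|q|\ge b$, and normalize $|s|=1$. Then $s'x>0$ on a nonempty open part of $Z_1$. Indeed, if $q\ne0$ one may take $y$ in the direction of $q$, and if $q=0$ then $b<0$.

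The function $P(x\in Z_1,\ s'x>0)$ is therefore positive and continuous on this compact set of vectors $s$. Since $f^-=x$ on $Z_1$, it follows that $r_0(s)\ge c$. Both claims hold in this case because $P(R)\le Ca^2$.

It remains to treat $s=(q,1)$ with $|q|<1$.

*Proof of (10).* If $|q-u_j/2|\le a^2/128$ for some $j$, then $s'x>0$ throughout $R_j$. Hence $r_0(s)\ge P(R_j)\ge ca^n$.

Otherwise consider the set of $y$ with $1/4\le|y|\le1/2$ and $|q'y|\le|y|/4$. Its volume is at least $c$. Delete those $y$ for which $|(u_j/2-q)'y|\le4\lambda$ for some $j$. At most one point $u_j/2$ is closer than $a/4$ to $q$, so the deleted volume is at most

$$C\lambda\sum_j|u_j/2-q|^{-1}\le Ca^n\big(a^{-2}+N/a\big)\le Ca.$$

The last step uses $n\ge3$. For small $a$, a set of volume at least $c$ remains.

Take a remaining $y$ and any $\xi$ with $0<s'x<\lambda$. Then $x\in Z_2$, and $|z_j'x|>3\lambda$ for every $j$. Hence $f^-(x)$ is either $-x+\lambda e_n$ or, if $x\in R$, equal to $x$. In both cases $s'f^-(x)>0$. These states have probability at least $c\lambda$, which proves (10).

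*Proof of (11).* Put $\Delta=\max(|q|-\frac12,\,a^2)$. The definition of $R_j$ gives $-\xi/|y|>\frac12-a^2$ on $R$. A probe therefore requires $q'\hat y>\frac12-\Delta$. Since $|q|\le\frac12+\Delta$, this forces $q\ne0$ and $|\hat y-\hat q|^2<8\Delta$, where $\hat q=q/|q|$. Above each $y$, the set $R$ has length at most $a^2$. Thus

$$\pi(s)\le Ca^2\Delta^{(n-2)/2}.$$

If $\Delta=a^2$, this proves (11). Otherwise $|q|=\frac12+\Delta$ and $\Delta\ge2\lambda$. On $Z_3$ we then have $s'x>0$ and

$$s'f^-(x)=q'\hat y-\tfrac12-\lambda\ge\tfrac12\big(\Delta-|\hat y-\hat q|^2\big).$$

So $s$ fails on the part of $Z_3$ where $|\hat y-\hat q|^2\le\Delta$. This gives $r_0(s)\ge c\Delta^{(n-2)/2}$, and (11) follows. **QED**

Now fix a learner. If it is undefined on some histories, extend it arbitrarily. Let $M=\lfloor N/100\rfloor$. Let $\tau$ be the time of the $M$th probe when the learner is run on $\Pi_0$, with $\tau=\infty$ if there is no such probe. Run the learner on every $\Pi_J$ with the same random states and the same private randomness.

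**Lemma 7** *Let $\zeta>0$, and let $J$ be uniform on $\{1,\dots,N\}$ and independent of the reference run. There are a compact set $R^*\subset R$ with $P(R\setminus R^*)\le\zeta$ and cutoffs $\psi_j$ equal to 1 on $R^*\cap R_j$ such that, with probability at least $0.98$, the runs on $\Pi_0$ and $\Pi_J$ agree through time $\tau$. This also holds if the learner chooses the states.*

**Proof:** Through time $\tau$, the reference run probes at most $M$ states, all in the open set $R$. Exhaust $R$ by an increasing sequence of compact sets. A sufficiently late member $R^*$ contains all these states with probability at least $0.99$, and has $P(R\setminus R^*)\le\zeta$. Each $R^*\cap R_j$ is compact, so the required cutoffs exist.

The index $J$ is among those probed through time $\tau$ with probability at most $M/N\le0.01$. Outside the two exceptional events, (9) gives the same velocity as $\Pi_0$ in every experiment of the reference run through time $\tau$. The runs agree by induction on time. **QED**

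**Theorem 2** *Let $n\ge3$ and let $P$ be regular. For every sufficiently large $T$ and every learner, there is an admissible plant on which the expected number of failures in the first $T$ experiments is at least $cT^{(n-2)/(2n-2)}$.*

**Proof:** Take $a=T^{-1/(2n-2)}$ and apply lemma 7. Let $X$ count the failures in the first $T$ experiments of the reference run. By (10), $X$ stochastically dominates a binomial variable with mean $c_2Ta^n=c_2a^{-(n-2)}$. For large $T$, it is at least half this mean with probability at least $1/2$.

When the runs agree through $\tau$, the run on $\Pi_J$ has at least $\min(X,M)$ failures by time $T$, since every reference probe fails. Its expected number of failures, averaged over $J$, is therefore at least $ca^{-(n-2)}$. Some $J$ attains this bound, and $\Pi_J$ is admissible by lemma 5. **QED**

**Theorem 3** *Let $n\ge3$, let $P$ be regular, and let $\delta$ be sufficiently small. Every $(\delta,L,T)$-learner satisfies the following.*

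*(a) $L\ge c\,\delta^{-(n-2)/n}$. This holds even if the learner chooses the states, with $r$ still defined by $P$.*

*(b) If the states are drawn from $P$ and $T\le c\,\delta^{-(2n-2)/n}$, then $L\ge c/\delta$.*

**Proof:** We may take $L$ to be an integer. Choose $a$ so that $c_2a^n=4\delta$, and apply lemma 7 with $\zeta=\delta$. The plants $\Pi_0$ and $\Pi_J$ differ only in $f^-$, and only on $R_J\cup(R\setminus R^*)$. Hence

$$r_J(s)\ge r_0(s)-P(x\in R_J,\ s'x>0)-\delta.$$

By (10), $r_0(s)\ge4\delta$. So $r_J(s)\le\delta$ implies $P(x\in R_J,\ s'x>0)\ge r_0(s)/2$. These probabilities sum over $J$ to $\pi(s)\le r_0(s)$. Thus each $s$ has $r_J(s)\le\delta$ for at most two indices $J$.

In particular, the reference run stops with an output satisfying $r_J(\hat s)\le\delta$ with probability at most $2/N$. With probability at least $2/3-0.02-2/N\ge1/2$, all of the following therefore hold:

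- The run on $\Pi_J$ meets the requirements of definition 2.
- The two runs agree through $\tau$.
- The reference run does not output a vector with $r_J(\hat s)\le\delta$.

On this event $\tau$ is finite, since otherwise the two runs would have the same output. Moreover, $\tau\le T$ and there are at most $L$ failures through time $\tau$. These include $M$ probes, so $L\ge M$. This proves (a).

For (b), truncate the reference run when it stops, when it reaches time $T$, or when it fails for the $(L+1)$th time, whichever comes first. On the event above, the truncated run contains at least $M$ probes. Summing the conditional probabilities of probes and failures over this run, and using (11), gives

$$\frac M2\le\mathbb E\sum_t\pi(s_t)\le Ca^nT+Ca^2\,\mathbb E\sum_tr_0(s_t)\le Ca^nT+Ca^2(L+1).$$

If $T\le ca^{-(2n-2)}$ with $c$ small, the first term on the right is at most $M/4$. Then $L+1\ge ca^{-n}$, which proves (b). **QED**

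The next corollary compares these plants with the bound in [13]. There, the volume of an ellipsoidal cone is the volume of its section perpendicular to its axis at unit distance, divided by the volume of the unit $(n-1)$-ball.

**Corollary 2** *Let $n\ge3$ and let the states be independent Gaussians. No learner has expected failure count at most $C_n(1+\ln\epsilon^{-1})$ on all admissible plants, for any constant $C_n$. This remains true if $A_1$ is known to lie in a given ellipsoidal cone of volume 1.*

**Proof:** Every $\Pi_J$ has $f^-=x$ on $Z_1$. The first part of the proof of lemma 6 therefore shows that $A_1\subset\{(q,b):|q|<b\}$, a cone of volume 1.

By lemma 5, $\mu(A_1)\ge c\lambda^{n-1}$. The solid angle of an ellipsoidal cone is at most a constant times its volume, because radial projection from a tangent plane to the sphere does not increase area. Hence $\epsilon\ge c\lambda^{n-1}$. The plants of theorem 2 thus have $\ln\epsilon^{-1}\le C\ln T$, while they force a positive power of $T$ failures. **QED**

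The argument in [13] uses no relation between successive states, so it would apply to these experiments if it were valid. It breaks down at its lemmas 1 and 2, which treat the constraint from an experiment as convex. A measurement of $f^-(x)$ implies only that a sliding mode $z$ satisfies $z'x\le0$ **or** $z'f^-(x)<0$.

## 6 Summary

For smooth variable structure systems with a sliding mode, in fixed dimension $n\ge3$ and with independent states from a regular distribution, the minimax expected failure count is $\Theta(T^{(n-2)/(2n-2)})$. The exponent is $1/4$ for $n=3$ and $1/3$ for $n=4$. Measuring the inactive field as well would reduce the count to $O(\ln^2T)$.

Reaching failure probability $\delta$ costs $\Theta(\delta^{-(n-2)/n})$ failures when order $\delta^{-(2n-2)/n}$ experiments are available. Reducing that budget by a sufficiently large constant factor raises the cost to $\Omega(1/\delta)$. This is within a logarithmic factor of the cost of making no attempt to avoid failures.

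The results do not address states generated by one continuous trajectory, parametric families of plants, or the dependence of the constants on $n$. The logarithmic gap for learners with few experiments is also left open.

## References

[1] D. Angluin, Queries and concept learning, *Machine Learning*, 2:319–342, 1988.

[2] I. Bárány, Intrinsic volumes and $f$-vectors of random polytopes, *Mathematische Annalen*, 285:671–699, 1989.

[3] I. Bárány, Random points and lattice points in convex bodies, *Bulletin of the American Mathematical Society*, 45:339–365, 2008.

[4] I. Bárány, F. Fodor, V. Vígh, Intrinsic volumes of inscribed random polytopes in smooth convex bodies, *Advances in Applied Probability*, 42:605–619, 2010. Theorem numbering follows arXiv:0906.0309.

[5] I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika*, 35:274–291, 1988.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *Journal of the ACM*, 36:929–965, 1989.

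[7] B. Chazelle, J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica*, 10:229–249, 1990.

[8] Y. M. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham, Complexity and information in invariant inference, *POPL*, 2020. arXiv:1910.12256.

[9] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *Journal of Combinatorial Theory A*, 69:217–232, 1995.

[10] D. P. Helmbold, N. Littlestone, P. M. Long, Apple tasting, *Information and Computation*, 161:85–139, 2000.

[11] S. Kanev, B. De Schutter, M. Verhaegen, An ellipsoid algorithm for probabilistic robust controller design, *Systems & Control Letters*, 49:365–375, 2003.

[12] A. Koochakzadeh, J. G. Makin, Sharp sample complexity for Lyapunov-based control of unknown systems, arXiv:2612.00518, 2026.

[13] M. Lemmon, Inductive inference of invariant subspaces, *Proceedings of the American Control Conference*, San Francisco, 1993.

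[14] H. Shao, A. Blum, O. Montasser, Strategic classification under unknown personalized manipulation, *NeurIPS*, 2023. arXiv:2305.16501.

[15] V. I. Utkin, Variable structure systems with sliding modes, *IEEE Transactions on Automatic Control*, 22:212–222, 1977.
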